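# Step counts and recovery thresholds of thresholding with feedback for random sparse signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned restricted isometry condition used to prove finite convergence of null space tuning with hard thresholding and feedback (NST+HT+FB) forces the number $M$ of measurements to be proportional to the dimension $N$. We analyze the algorithm for $M=N^\alpha$ noiseless Gaussian measurements of a signal with $s=N^\sigma$ independent Gaussian entries, where $0<\sigma<2\alpha/3$ and $\alpha<1$. With high probability, recovery succeeds if $\alpha>\min\{3\sigma,2/3\}$ and fails if $\alpha<\min\{3\sigma,2/3\}$. For $2/3<\alpha<(4+3\sigma)/7$ the iteration succeeds although it has a great many wrong fixed points. The number of steps is then asymptotic to an explicit multiple of $Ns^{3/4}M^{-7/4}(\ln N)^{1/4}$. Under a corresponding sparsity restriction, we also treat amplitudes with $\Pr(|x_j|\le t)\sim\kappa t^\beta$. This slow convergence persists for $\beta<2$, while for $\beta>2$ the iteration stops at a wrong fixed point. The same analysis covers hard thresholding pursuit with polynomially small steps.

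## 1. Introduction

Compressive sensing seeks an $s$-sparse vector $x\in\mathbb R^N$ from measurements
$$y=Ax,\qquad A\in\mathbb R^{M\times N},\quad M<N .$$
Standard methods include $\ell_1$ minimization [1], orthogonal matching pursuit [2], iterative hard thresholding [3] and hard thresholding pursuit (HTP) [4]. Li, Liu and Mi [5] introduced NST+HT+FB, which alternates a least squares fit on the $s$ largest entries with a projection onto the solutions of $Az=y$.

Bouchot, Foucart and Hitczenko [6] bounded the number of iterations of HTP. Han, Li, Song and Wang [7] obtained the corresponding bounds for NST+HT+FB: $O(s)$ steps for every signal, and $O(\ln s)$ steps for a signal with Gaussian entries. They assume at least that $\delta_{2s}^2+2\gamma_{3s}^2<1$, where $\delta_t$ and $\gamma_t$ are the restricted isometry constants of $A$ and $(AA^*)^{-1/2}A$. The projector $A^*(AA^*)^{-1}A$ has trace $M$, so $\gamma_1\ge1-M/N$. The condition therefore forces $M>0.29N$.

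When $M/N$ is small, the projection acts as a gradient step of size about $M/N$. Short steps create wrong fixed points. Cartis and Thompson [8], in their analysis of iterative hard thresholding for Gaussian matrices, impose a lower bound on the step in order to exclude such points.

We show that wrong fixed points need not prevent recovery, and we determine when they do. For Gaussian $A$ and Gaussian nonzero entries, with $M=N^\alpha$, $s=N^\sigma$, $\alpha<1$ and $0<\sigma<2\alpha/3$, NST+HT+FB behaves as follows with high probability.

| Range | Outcome |
|---|---|
| $\alpha>3\sigma$ | recovery in one step |
| $\alpha>(4+3\sigma)/7$ | recovery in $O(\ln^2N)$ steps |
| $2/3<\alpha<(4+3\sigma)/7$ | recovery in $(C+o(1))Ns^{3/4}M^{-7/4}(\ln N)^{1/4}$ steps, with $C$ explicit |
| $\alpha<\min\{3\sigma,2/3\}$ | a wrong fixed point |

Thus for $2/9<\sigma<4/9$ the transition occurs at $M=N^{2/3+o(1)}$, whatever the sparsity. The last two rows are the main results, and they follow from Theorems 5.2 and 6.1. Those theorems also cover HTP with small steps and other amplitude laws.

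The mechanism is as follows. Each correct index that enters the support perturbs the coefficients of the false indices. Some of these land near zero and are discarded, which makes room for further correct indices. We compute the density of false coefficients near zero along the trajectory. Whether it stays positive depends on how many small entries the signal has, and the critical small-ball exponent is $\beta=2$.

The proof uses two earlier ideas. Comparison with an auxiliary run that cannot select certain columns comes from Tropp and Gilbert [2]. Conditioning on what an iteration has seen is Bolthausen's method [9], used for message passing in [10] and, with rotations, in [11]. Here we condition only on the first iterate and rotate the columns that have not yet been used, which lets us follow polynomially many steps. Particle systems in which hitting a boundary moves the other particles appear, for instance, in [12], but no result from that theory is used.

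We write $[m]=\{1,\dots,\lfloor m\rfloor\}$, and $\|\cdot\|$ is the Euclidean or operator norm. Subscripts denote restrictions, padded with zeros when needed. We write $f\prec g$ for $f\le N^{o(1)}g$, and $f\ll g$ for $f\le N^{-c}g$ with some $c>0$. Further, $f\sim g$ means $f/g\to1$, and $f\asymp g$ means $cg\le f\le Cg$. Constants depend only on the fixed parameters, and estimates are uniform in the indices and sets involved. "With high probability" (w.h.p.) means with probability tending to one.

## 2. The framework of NST+HT+FB

For an index set $T$, let $u(T)$ minimize $\|y-Au\|$ over vectors supported on $T$. This is the vector produced by the feedback of [5, 7] from any feasible iterate. Put
$$z(T)=u(T)+A^*W\,(y-Au(T)).$$
Starting from $T_0=\emptyset$, the algorithm is
$$z^k=z(T_k),\qquad T_{k+1}=\text{the indices of the $s$ largest entries of }|z^k| ,$$
with ties broken by index. We treat two choices of $W$ together.

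- **NST+HT+FB:** $W=(AA^*)^{-1}$. In this case we set $\mu=M/N$.
- **HTP with step $\mu$:** $W=\mu I$.

Let $S=\operatorname{supp}x$. The *lost* set $L_k=S\setminus T_k$ and the *false* set $F_k=T_k\setminus S$ have the same size $n_k$ for $k\geq1$. The number of iterations is $K=\inf\{k:T_k=S\}$.

**The model.** Fix $0<\sigma<\alpha<1$, and let $M=\lceil N^\alpha\rceil$ and $s=\lceil N^\sigma\rceil$. The entries of $A$ are independent $\mathcal N(0,1/M)$. The support $S$ is fixed. The entries of $x_S$ are independent of each other and of $A$, and have a common fixed law with second moment one. Their modulus has a density $f$ with
$$f(t)\sim\kappa\beta t^{\beta-1}\quad(t\downarrow0),\qquad \kappa,\beta>0 .$$
Gaussian entries have $\beta=1$ and $\kappa=\sqrt{2/\pi}$.

Two quantities govern the iteration. The first is
$$w=\mu\sqrt M,\qquad w^2\sim N^\omega .$$
For NST+HT+FB, $\omega=3\alpha-2$. For HTP we assume that $\mu$ has this form with a fixed $\omega<\alpha$. The second is
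$$\ell=\kappa s\Big(\frac{2(1-\nu)s\ln N}{M}\Big)^{\beta/2}=N^{\nu+o(1)},\qquad \nu=\sigma-\frac\beta2(\alpha-\sigma).$$
For $\nu>0$, it will turn out that $n_1\sim\ell$. **Throughout the paper we assume**
$$\nu<\alpha/2. \tag{2.1}$$
For $\beta=1$ this is $\sigma<2\alpha/3$.

**The profile.** Let $p=1+2/\beta$ and $\phi(\rho)=(1-\rho)^{-1/2}-1$. Define
$$\Psi(q)=1-\int_1^{1/q}\phi(t^{-p})\,dt\quad(0\le q\le1),\qquad \Psi(q)=1\quad(q>1).$$
This function is continuous, and strictly increasing on $[0,1]$. The integral $\int_1^\infty\phi(t^{-p})\,dt$ strictly decreases with $p$. For $p=2$ it equals $[\sqrt{t^2-1}-t]_1^\infty=1$. Hence $\Psi(0)>0$ if $\beta<2$, whereas for $\beta>2$ there is a unique $q_\beta\in(0,1)$ with $\Psi(q_\beta)=0$.

## 3. Preliminary results

Relabel the coordinates so that $S=[s]$ and $|x_1|<\dots<|x_s|$. Put
$$\theta_m=\Big(\frac m{\kappa s}\Big)^{1/\beta},\quad \Theta=e^{\sqrt{\ln N}},\quad \bar m=\lceil2\Theta\ell\rceil,\quad \delta=\sqrt{\frac{\bar m}M},\quad \chi=\frac{\bar m}{\sqrt M}.$$
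The number $\Theta$ exceeds every power of $\ln N$, but $\Theta\prec1$. By (2.1), $\chi\ll1$. Note also that $\delta\sqrt m\le\chi$ for $m\le\bar m$, and that $\theta_\ell=\sqrt{2(1-\nu)s\ln N/M}$.

**Lemma 3.1.** *W.h.p., $\|x\|^2\sim s$ and $\theta_1\prec|x_1|$. If $\nu\ge0$, the following also hold w.h.p.*

*(a) $|x_j|\sim\theta_j$ for $\Theta\le j\le\bar m$.*

*(b) For such $j$ and $0<t\le1$, the number of amplitudes in $[|x_j|,(1+t)|x_j|]$ is $\prec1+tj$.*

*(c) For one prescribed $m$ with $1\ll m\ll\ell$, the amplitudes $|x_j|$ with $m/2\le j\le2m$ are $m^{-3}\theta_m$-separated.*

**Proof.** The first two claims follow from the law of large numbers and a union bound. The number of amplitudes in an interval is binomial, and $\theta_{\bar m}\to0$. Chernoff's inequality on a polynomially fine grid of intervals gives (a) and (b). For (c), the expected number of pairs in $[\theta_{m/4},\theta_{4m}]$ at distance below $m^{-3}\theta_m$ is $O(1/m)$. ∎

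From now on $x$ is fixed and has these properties. For $\nu\ge0$, let $R=S\setminus[\bar m]$ and $J=[N]\setminus R$. Let $\Pi$ be the orthogonal projector onto $(\operatorname{im}A_R)^\perp$.

Let $G$, $H$ and $\widetilde G$ be the multiples of $A_J^*\Pi A_J$, $A_J^*W\Pi A_J$ and $G^2$ that have trace $|J|$. Write
$$A_J^*W\Pi A_J=\mu'H,\qquad G^2=\gamma'\widetilde G,\qquad \Gamma=(A_R^\dagger+A_R^*W\Pi)A_J ,$$
and put $B^\circ=B-I$ for a square matrix $B$.

**Lemma 3.2.** *Let $\nu\geq0$. With probability $1-O(N^{-10})$ the following hold.*

*(a) $\mu'\sim\mu$ and $\gamma'=(1+O(N^{-c}))N/M$. If $v$ is supported on $[\bar m]$, then $\|Gv\|,\|Hv\|\le C\sqrt{N/M}\,\|v\|$.*

*(b) For $B\in\{G,H,\widetilde G\}$ and all $Y\subset J$ with $|Y|\le4\bar m$,*
$$\|B^\circ_{YY}\|\le C\sqrt{|Y|\ln N/M}.$$
*In particular, all entries of $B^\circ$ are $\prec M^{-1/2}$ in modulus. The same is true of $\Gamma$.*

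*(c) For every $i\notin S$,*
$$|(Gx_{[\bar m]})_i|\le C\sqrt{\ln N/M}\,\|x_{[\bar m]}\|,\qquad |(Gz^0_J)_i|\prec\sqrt N\,\|z^0\|/M .$$

**Proof.** We use the standard singular value and concentration inequalities in [13]. Both $AA^*$ and $A_JA_J^*$ equal $(N/M)(I+O(N^{-c}))$, and $A_S^*A_S=I+O(N^{-c})$. This gives (a). It also shows that each $B$ has norm at most $CN/M$, and its rank is at most $M$.

The law of $B$ is invariant under conjugation by a Haar orthogonal matrix $Q$ on $\mathbb R^J$. Fix $B$ and unit vectors $a,a'$. Then
$$\Pr\big(|\langle Qa,B^\circ Qa'\rangle|>C\sqrt{t/M}\big)\le Ce^{-t}\qquad(1\le t\le M).$$
For $a=a'$ this is the Hanson–Wright inequality on the sphere, since $\|B\|_F\le CN/\sqrt M$. For $a\perp a'$, we have $\|B^*Qa\|\le C\sqrt{N/M}$ outside an event of probability $Ce^{-M}$, and given $Qa$ the vector $Qa'$ is uniform on a sphere. The general case follows by linearity. A net argument gives the bound on $B^\circ_{YY}$, and a union bound gives the first estimate in (c).

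Each row of $\Gamma$ is spherically symmetric and has norm $O(\sqrt{N/M})$. The vector $(Gz^0_J)_{S^c}$ is spherically symmetric and has norm $O(N\|z^0\|/M)$. Their entries therefore satisfy the stated bounds. ∎

Call $T=(S\setminus L)\cup F$ a *state* if $L\subset[\bar m]$, $F\subset S^c$ and $|F|\le\bar m$. For a state write
$$e=(x-u(T))_J=x_L+e',\qquad \operatorname{supp}e'\subset T\cap J .$$

**Lemma 3.3.** *On the event of Lemma 3.2, every state satisfies*
$$e'=-(G^\circ e)_{T\cap J},\qquad \|e'\|\prec\delta\|x_L\|, \tag{3.1}$$
*and $z=z(T)$ satisfies*
$$|z_j-x_j|\prec\chi\|x_L\|_\infty\ \ (j\in T),\qquad |z_j-\mu'x_j|=\mu'|(H^\circ e)_j|\prec\mu\chi\|x_L\|_\infty\ \ (j\notin T). \tag{3.2}$$
*Moreover,*
$$z_F=(Gx_L)_F+b(T),\qquad b(T)=\big(G^\circ e'+\mu'(H-G)e\big)_F,\qquad \|b(T)\|\prec(\delta^2+\mu\delta)\|x_L\|. \tag{3.3}$$

**Proof.** The residual $y-Au(T)$ is orthogonal to the columns of $A_T$, so it equals $\Pi A_Je$. Consequently
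$$(Ge)_{T\cap J}=0,\qquad z_J=u(T)_J+\mu'He,\qquad z_R=x_R+\Gamma e .$$
The support of $e$ has at most $2\bar m$ elements, so Lemma 3.2(b) gives (3.1) and (3.3). Since $\|e\|_1\le C\bar m\|x_L\|_\infty$, the entrywise bounds give (3.2). ∎

**Lemma 3.4 (the first step).** *W.h.p., $L_1=\emptyset$ if $\nu<0$, and $L_1\subset[\bar m]$ if $\nu\ge0$. If $\nu>0$, then w.h.p.*
$$[c\ell]\subset L_1\subset[C\ell],\qquad |L_1\triangle[\ell]|=o(\ell),\qquad \|z^0_J\|_\infty\prec N^{-1/2}\|z^0\|,\qquad \|z^0_{(S\cup F_1)^c}\|\sim\|z^0\| .$$

**Proof.** We have $\langle z^0,x\rangle\sim\mu s$ and $\|z^0\|^2\sim\mu^2sN/M$. The component of $z^0$ orthogonal to $x$ has a uniform direction. Hence we may write
$$z^0=\mu_1(x+\varsigma\xi),\qquad \mu_1\sim\mu,\quad \varsigma\sim\sqrt{s/M},$$
where $\xi$ is standard Gaussian in $\mathbb R^N$.

A lost index is beaten by a false one. It therefore satisfies $|x_j|\le2\varsigma\|\xi\|_\infty\le C\theta_\ell$. By Lemma 3.1 this proves the first sentence, and $L_1\subset[C\ell]$ when $\nu>0$.

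Let $\nu>0$ and fix $t$ near $1$. The number of $i\notin S$ with $\varsigma|\xi_i|\ge t\theta_\ell$ is $N^{1-t^2(1-\nu)+o(1)}$. All but $o(\ell)$ of the indices $j\le C\ell$ have $\varsigma|\xi_j|=o(\theta_\ell)$. So the number of $j\in S$ with $|x_j+\varsigma\xi_j|<t\theta_\ell$ is $\sim t^\beta\ell$. The two counts agree at the selection threshold, which is therefore $\sim\theta_\ell$. This gives $|L_1\triangle[\ell]|=o(\ell)$.

Next, $\max_{j\le C\ell}\varsig\vphantom{a}ma|\xi_j|\le(\sqrt{\nu/(1-\nu)}+o(1))\theta_\ell$, where the factor in front of $|\xi_j|$ is $\varsigma$. Since $\nu<1/2$, we get $[c\ell]\subset L_1$. The last two claims follow from the formula for $z^0$ and $\theta_{\bar m}\prec\varsigma$. ∎

The final phase of the iteration needs no further randomness.

**Lemma 3.5.** *On the event of Lemma 3.2, suppose that $k\geq1$ and $L_k\subset[m]$, where $m\le\bar m$ and $m\ll w^2$. Then $K\le k+O(\ln^2N)$.*

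**Proof.** Let $X=\|x_{L_k}\|_\infty$ and $n=n_k\geq1$. By (3.2), all entries of $z^k$ outside $T_k$ have modulus at most $2\mu X$. Hence every $j\in S\cap T_k$ with $|x_j|\ge X/4$ is kept. So $X$ does not increase, and $L_{k+1}\subset[m]$.

Suppose that $X$ does not drop below $X/4$. Then some $j\in L_k$ with $|z^k_j|\ge\mu X/5$ is not selected, and every $i\in F_{k+1}$ has $|z_i^k|\ge\mu X/5$. By (3.2), such an $i$ belongs to $F_k$. Since $z_i^k=(1-\mu')u(T_k)_i+\mu'(H^\circ e)_i$, it has $|u(T_k)_i|\ge\mu X/6$. On the other hand, (3.1) and Lemma 3.2(b) give
$$\|u(T_k)_{F_k}\|\prec\big(\sqrt{n/M}+\delta^2\big)\|x_{L_k}\|\prec nX/\sqrt M .$$
Thus $n_{k+1}\prec n^2/w^2$, and $n_{k+1}\le n/2$.

Every step therefore divides $X$ by four or halves $n$. At most $O(\ln N)$ steps of the second kind occur in a row. There are $O(\ln N)$ steps of the first kind, because $|x_{\bar m}|/|x_1|\le N^{O(1)}$. ∎

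## 4. Preliminaries on the lost indices

In Sections 4 and 5.1 we assume $\nu>0$ and $\omega\le\nu$, so that $\mu\prec\delta$. Define
$$\eta_L=\|x_L\|/\sqrt M .$$
This is the natural size of a false coefficient, and (3.3) becomes
$$\|b(T)\|\prec\chi\,\eta_L. \tag{4.1}$$
Fix $\varepsilon>0$ so small that $N^{(20+1/\beta)\varepsilon}\chi\ll1$ and $20\varepsilon<\nu$. If $\omega\ne0$, require also $40\varepsilon<|\omega|$.

List the elements of $L_1$ in increasing order, followed by those of $[\bar m]\setminus L_1$ in increasing order. Let $\operatorname{rk}j$ be the position of $j$ in this list, and let $\Lambda_m$ consist of the first $\lfloor m\rfloor$ elements. For $N^\varepsilon\le m\le\bar m$, Lemmas 3.1 and 3.4 give
$$\|x_{\Lambda_m}\|^2\sim m\theta_m^2/p,\qquad |x_j|\asymp\theta_m\quad\text{if }\operatorname{rk}j=m. \tag{4.2}$$
The last relation holds with $\sim$ if $m\le(1-\zeta)\ell$ for a fixed $\zeta>0$. Also, $\Lambda_m=[m]$ for $m\le c\ell$.

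Put $g(n)=N^{-\varepsilon}\sqrt n$. A set $L$ of size $n$ is *ordered* if
$$\Lambda_{n-2g(n)}\subset L\subset\Lambda_{n+2g(n)} .$$

### 4.1. Rotating the unused columns

For an integer $m$ with $N^\varepsilon\le m\le\bar m$, put
$$U_m=\Lambda_m\cup(S\cup F_1)^c,\qquad V_m=\operatorname{span}\{x_{\Lambda_m},z^0_{U_m}\}.$$
Let $v_m$ be a unit vector in $V_m$ orthogonal to $x_{\Lambda_m}$. Given $A$, let $O$ be Haar orthogonal on $\mathbb R^{U_m}\cap V_m^\perp$, and the identity on the orthogonal complement of that space.

For $m\le n_1$, define the *restricted run* by $T_1^m=T_1$, and let $T^m_{k+1}$ index the $s$ largest entries of $|z(T^m_k)|$ outside $U_m$. It agrees with the true run as long as the latter avoids $U_m$.

Let $\mathcal F_m$ consist of $\emptyset$, $F_1$ and, for all $k,q\le N$, the set indexing the $q$ largest entries of $|z(T^m_k)|$ within $T_k^m\setminus S$. For $m>n_1$, put $\mathcal F_m=\{\emptyset,F_1\}$. All these sets are contained in $F_1$.

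**Lemma 4.1.** *(a) Given $z^0$, the matrices $A$ and $AO$ have the same law. Replacing $A$ by $AO$ conjugates $G$ and $H$ by $O$. It leaves unchanged the restricted run, the family $\mathcal F_m$, and $b((S\setminus\Lambda_m)\cup F)$ for every $F\subset F_1$.*

*(b) On the events of Lemmas 3.2 and 3.4,*
$$\|v_m\|_\infty\prec N^{-1/2},\qquad \|(Gv_m)_{F_1}\|\prec\delta\sqrt{N/M}.$$

**Proof.** (a) Let $Q$ be Haar in the group of orthogonal maps fixing $x$. Then $AQ$ has the law of $A$, and $z^0(AQ)=Q^*z^0(A)$. Given $A$ and this vector, $Q$ is uniform on a coset of its stabilizer. Hence the conditional law of $A$ given $z^0$ is invariant under all orthogonal maps fixing $x$ and $z^0$. The map $O$ is drawn from a subgroup of these maps that is determined by $z^0$.

Replacing $A$ by $AO$ changes neither $y$, nor $W$, nor the columns outside $U_m$. If $T$ avoids $U_m$, it therefore leaves the entries of $z(T)$ outside $U_m$ unchanged. The remaining claims follow, since $Ox_{\Lambda_m}=x_{\Lambda_m}$.

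(b) Before normalization, $v_m$ equals $z^0_J-v'$, where $v'$ is supported on $[\bar m]\cup F_1$. By Lemma 3.4 and (4.2), this vector has norm $\sim\|z^0\|$, and the entries of both terms are $\prec N^{-1/2}\|z^0\|$. Now apply Lemma 3.2(c) to $z_J^0$ and Lemma 3.2(b) to $v'$. ∎

For $v$ supported on $\Lambda_m$, let $v^\perp$ be its component orthogonal to $V_m$. Part (b) gives
$$(GOv)_{F_1}=\frac{\langle v,x_{\Lambda_m}\rangle}{\|x_{\Lambda_m}\|^2}(Gx_{\Lambda_m})_{F_1}+h+(GOv^\perp)_{F_1},\qquad \|h\|\prec\frac{\chi\|v\|}{\sqrt M}, \tag{4.3}$$
where $h=\langle v,v_m\rangle(Gv_m)_{F_1}$ does not depend on $O$.

We prove the next two lemmas for $AO$ with $A$ fixed. A union bound over $m$ is allowed, because the event of Lemma 3.4 depends only on $z^0$ and that of Lemma 3.2 fails with probability $O(N^{-10})$.

**Lemma 4.2.** *W.h.p., for all $0\le m'<m\le\bar m$ with $m\ge N^\varepsilon$,*
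$$\max_{i\in F_1}|(Gx_{\Lambda_m\setminus\Lambda_{m'}})_i|\le C\sqrt{\ln N/M}\,\|x_{\Lambda_m\setminus\Lambda_{m'}}\|, \tag{4.4}$$
$$\max_{j\in\Lambda_m}|(B^\circ x_{\Lambda_m})_j|\prec\delta\theta_m\qquad(B=G,H). \tag{4.5}$$

**Proof.** For (4.4), use (4.3) with the rotation belonging to $\bar m$. The first term is bounded by Lemma 3.2(c), and $h$ is negligible. In the last term, $Ov^\perp$ is uniform on a sphere of dimension $\sim N$, and the rows of $G$ have norm $O(\sqrt{N/M})$. The spherical tail bound gives the claim.

For (4.5), the vector $(O^*Bx_{\Lambda_m})_{U_m}$ is the sum of $ax_{\Lambda_m}$, a multiple of $v_m$, and a uniform vector on a sphere. The last two have norm $O(\sqrt{N/M}\,\|x_{\Lambda_m}\|)$. Their entries are therefore $\prec\|x_{\Lambda_m}\|/\sqrt M\prec\delta\theta_m$. Finally, $a=\langle x_{\Lambda_m},Bx_{\Lambda_m}\rangle/\|x_{\Lambda_m}\|^2$ satisfies $|a-1|\prec\delta$. ∎

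**Lemma 4.3.** *W.h.p. the following holds simultaneously for all choices of the data. Let $L$ be ordered with $|L|=n\ge N^{4\varepsilon}$. Let*
$$n+\sqrt n\le m\le\bar m,\qquad \tfrac12N^\varepsilon n^{-1/2}\le\lambda\le1 .$$
*Let $E=F\setminus F'$, where $F,F'\in\mathcal F_m$ and $|F|\le\Theta n$. Let $b=0$; if $m\le2n$, we also allow $b=b((S\setminus\Lambda_m)\cup F)$. Then*
$$\#\{i\in E:|(Gx_L)_i+b_i|\le\lambda\eta_L\}=(1+O(N^{-c}))\sum_{i\in E}\Pr(|a_i+\tau\xi|\le\lambda)+O(N^{-c}\lambda n).$$
*Here $\xi$ is standard normal,*
$$\rho=\frac{\|x_L\|^2}{\|x_{\Lambda_m}\|^2},\qquad a_i=\frac{\rho\,(Gx_{\Lambda_m})_i}{\eta_L},\qquad \tau^2=(1+O(N^{-c}))(1-\rho),$$
*and $\tau$ does not depend on $b$ or $\lambda$.*

**Proof.** By (4.2), $1-\rho\ge c(m-n)/m\ge cn^{-1/2}$. Since $\langle x_L,v_m\rangle=\langle x_L-\rho x_{\Lambda_m},v_m\rangle$, Lemma 4.1(b) gives
$$\|x_L^\perp\|^2=(1+O(N^{-c}))(1-\rho)\|x_L\|^2 .$$
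For the matrix $AO$, formula (4.3) writes the normalized vector being counted as $a+h'+Z$. Here $h'$ is fixed, $\|h'\|\prec\chi$ by (4.1), and $Z=(GOx_L^\perp)_E/\eta_L$.

Let $P$ be the projector onto $\mathbb R^{U_m}\cap V_m^\perp$, and let $D=N(1+O(N^{-c}))$ be its rank. We obtain $(GPG)_{EE}$ from $(G^2)_{EE}$ by subtracting the contributions of $J\setminus U_m$ and of $V_m$. The first is within $N^{o(1)}\delta$ of the identity, by Lemma 3.2(b). The second has norm $\prec\delta^2N/M$, by Lemma 4.1(b). Therefore
$$\big\|(GPG)_{EE}/(\gamma'-1)-I\big\|\prec\delta .$$

For $q\le D-2$, the first $q$ coordinates of a uniform vector on the sphere of radius $\sqrt D$ in $\mathbb R^D$ have density at most
$$(2\pi)^{-q/2}\exp\Big(-\tfrac12\big(1-\tfrac{q+2}{D}\big)\|t\|^2\Big).$$
Take $q=|E|$, and note that $(q+2)/D\prec\delta$ and $\delta q\prec\chi\sqrt n$. It follows that the density of $Z$ is at most $e^{\sqrt n}$ times that of $\mathcal N(0,\tau^2I)$, for a $\tau$ as stated.

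Under this Gaussian law, the count is a sum of independent indicators. Call its mean $\Sigma$. By Bernstein's inequality, it differs from $\Sigma$ by $O(N^{-\varepsilon/4}(\Sigma+\lambda n))$, except with probability
$$2\exp(-N^{-\varepsilon/2}\lambda n)\le2\exp(-\tfrac12N^{\varepsilon/2}\sqrt n).$$
There are at most $e^{\sqrt n}$ ordered sets of size $n$. The other data take polynomially many values, once $\lambda$ is restricted by monotonicity to a grid of mesh $N^{-3}$. A union bound applies.

Finally, $t\mapsto\Pr(|t+\tau\xi|\le\lambda)$ has Lipschitz constant $C\lambda/\tau^2$. Omitting $h'$ thus changes $\Sigma$ by at most $C\lambda\tau^{-2}\sqrt{|E|}\,\|h'\|\prec\chi\lambda n$. ∎

### 4.2. One iteration

Call $k\geq1$ *regular* if $L_1\supset\dots\supset L_k$, $F_1\supset\dots\supset F_k$, and for each $k'\le k$,
$$\operatorname{rk}j'\le\operatorname{rk}j+g(\operatorname{rk}j)\qquad(j\in L_1\setminus L_{k'},\ j'\in L_{k'}). \tag{4.6}$$
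The index $k=1$ is regular. Taking $j$ of least rank in (4.6) shows that $L_k$ is ordered whenever $k$ is regular and $n_k\ge N^{3\varepsilon}$.

Along regular indices, $n_k$ strictly decreases until a fixed point is reached. We may therefore take $k\le n_1+1$. Define
$$\mathcal N_k(\lambda)=\#\{i\in F_k:|z_i^k|\le\lambda\eta_{L_k}\},\qquad d_k=n_k-n_{k+1}.$$

**Lemma 4.4.** *W.h.p., for every regular $k$ with $n=n_k\ge N^{4\varepsilon}$, we have $L_{k+1}\subset L_k$ and*
$$|z^k_j-\mu'x_j|\prec\mu\delta\theta_n\qquad(j\in L_k). \tag{4.7}$$
*If $n_{k+1}\ge N^{-\varepsilon}n$, then $k+1$ is regular. Otherwise $L_{k+1}\subset[2N^{-\varepsilon}n]$. Moreover,*
$$\mathcal N_k\Big((1-o(1))\frac{w\|x_{L_{k+1}}\|_\infty}{\|x_{L_k}\|}\Big)\le d_k\le\mathcal N_k\Big((1+o(1))\frac{w\|x_{L_k}\|_\infty}{\|x_{L_k}\|}\Big), \tag{4.8}$$
*where the lower bound is asserted when $n_{k+1}\ge n/2$.*

**Proof.** Every $j\in S\cap T_k$ has $|x_j|\ge c\theta_n$. By (3.2), it beats every index outside $T_k$, and so it is kept.

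Put $m=n+2g(n)$ and write $e=x_{\Lambda_m}-x_{\Lambda_m\setminus L_k}+e'$. By (4.5), Lemma 3.2(b) and (3.1), for $j\in L_k$,
$$|(H^\circ e)_j|\prec\big(\delta+g(n)/\sqrt M+\delta^2\sqrt n\big)\theta_n\prec\delta\theta_n .$$
This proves (4.7).

Suppose $n_{k+1}\ge N^{-\varepsilon}n$. Some unselected index then has amplitude at least $cN^{-\varepsilon/\beta}\theta_n\gg\chi\theta_n$. By (3.2), it beats all indices outside $S\cup F_k$. Hence $F_{k+1}\subset F_k$.

Let $j\in L_k\setminus L_{k+1}$ have rank $r$. By (4.7), $|x_j|\ge|x_{j'}|-N^{o(1)}\delta\theta_n$ for all $j'\in L_{k+1}$. Thus $r\ge cN^{-\varepsilon}n$. Lemma 3.1(b) bounds $\operatorname{rk}j'-r$ by $N^{o(1)}(1+r\delta N^{\varepsilon/\beta})\ll g(r)$. So $k+1$ is regular.

Suppose instead that $n_{k+1}<m':=N^{-\varepsilon}n$. By (4.7), every $j\in L_k$ with $j>2m'$ beats all of $[\lceil m'\rceil]\subset L_k$. If such a $j$ were not selected, we would have $n_{k+1}>m'$.

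An index that leaves $T_k$ is beaten by one outside $T_k$, which gives the upper bound in (4.8). If $k+1$ is regular, exactly $d_k$ indices leave. They include every false index beaten by an element of $L_{k+1}$, which gives the lower bound. ∎

## 5. The number of iterations for convergence

### 5.1. The false coefficients near zero

**Proposition 5.1.** *W.h.p., the following holds for every regular $k$ with $n=n_k\ge N^{4\varepsilon}$, and every $\lambda\in[N^\varepsilon n^{-1/2},\Theta^{-3}]$:*
$$\sqrt{2/\pi}\;\lambda n\,\big(\Psi(n/\ell)-o(1)\big)\le\mathcal N_k(\lambda)\le C\Theta\lambda n. \tag{5.1}$$
*If also $w\le\Theta^{-5}\sqrt n$, then $d_k=o(n)$ and*
$$\mathcal N_k(\lambda)=\sqrt{2/\pi}\;\lambda n\,\big(\Psi(n/\ell)+o(1)\big). \tag{5.2}$$

**Proof.** Write $L=L_k$, and put
$$\mathcal C(E)=\#\{j\in E:|(Gx_L)_j|\le\lambda\eta_L\}.$$
We count the members of an earlier false set that now lie in this window, and subtract those discarded in the meantime.

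For $m\ge n$, let $F^{[m]}$ be the first of $F_1,\dots,F_k$ with at most $m$ elements. Set
$$m_i=n+2\sqrt n\,(1+\Theta^{-2})^{i-1},\qquad m_i^-=\lfloor m_i-2g(m_i)\rfloor\qquad(1\le i\le r),$$
where $r$ is the last index with $m_r\le\Theta n$. Then $r\prec1$, $m_r\sim\Theta n$, and $m_i^--n\ge(m_i-n)/2$.

Every lost set before the appearance of $F^{[m_i]}$ is ordered and has more than $m_i$ elements. It therefore contains $\Lambda_{m_i^-}$. Consequently,
$$F^{[m_{i'}]}\in\mathcal F_{m_i^-}\qquad(i'\ge i).$$
This allows us to use Lemma 4.3.

*Step 1: removing the term $b(T_k)$.* Let $\bar F=F^{[m_1]}$, $\bar L=\Lambda_{m_1^-}$ and $\bar T=(S\setminus\bar L)\cup\bar F$. Both $\bar L\setminus L$ and $\bar F\setminus F_k$ have $O(\sqrt n)$ elements. Let $e,e'$ belong to $T_k$, and let $\bar e,\bar e'$ belong to $\bar T$.

We claim that
$$|e'_j|\prec\delta\theta_n\quad(j\in\bar L\setminus L),\qquad |\bar e'_j|\prec\delta\theta_n\quad(j\in\bar F\setminus F_k).$$
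In the first case, (3.1) gives
$$e'_j=-(G^\circ x_{\bar L})_j+(G^\circ x_{\bar L\setminus L})_j-(G^\circ e')_j .$$
We bound the three terms by (4.5), by the entrywise bound on $G^\circ$, and by $\delta\|e'\|\prec\delta^2\sqrt n\,\theta_n$. In the second case, $\bar e_j'=-(Gx_{\bar L})_j-(G^\circ\bar e')_j$, and we use (4.4).

On $Y=T_k\cap\bar T\cap J$ we have $(e-\bar e)_Y=-(G^\circ(e-\bar e))_Y$. Outside $Y$, the vector $e-\bar e$ is supported on the two small sets just considered. It follows that
$$\|e-\bar e\|\prec n^{1/4}\theta_n,\qquad \|e'-\bar e'\|\prec\delta n^{1/4}\theta_n .$$
By (3.3),
$$\|b(T_k)-b(\bar T)_{F_k}\|\prec\delta^2n^{1/4}\theta_n\prec\chi n^{-1/4}\eta_L .$$
So the number of entries of this difference exceeding $N^{-\varepsilon}\lambda\eta_L$ is $\prec N^{2\varepsilon}n^{-1/2}\lambda^{-2}\le N^{-\varepsilon}\lambda n$.

Up to an error $o(\lambda n)$, the number $\mathcal N_k(\lambda)$ therefore lies between the two counts
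$$\#\{j\in\bar F:|(Gx_L)_j+b(\bar T)_j|\le(1\pm N^{-\varepsilon})\lambda\eta_L\}.$$
Lemma 4.3 gives the same main term for $b=b(\bar T)$ as for $b=0$. It thus suffices to prove the asserted estimates for $\mathcal C(\bar F)$. The arguments below also apply with $(1\pm N^{-\varepsilon})\lambda$ in place of $\lambda$.

*Step 2: proof of (5.1).* Put
$$E_i=F^{[m_{i+1}]}\setminus F^{[m_i]},\qquad f_i=|F^{[m_i]}|,\qquad \rho_i=\|x_L\|^2/\|x_{\Lambda_{m_i^-}}\|^2,\qquad \phi_i=\phi(\rho_i).$$
Then
$$\mathcal C(\bar F)=\mathcal C(F^{[m_r]})-\sum_{i<r}\mathcal C(E_i).$$

Apply Lemma 4.3 to $F^{[m_r]}$ with $m=m_r^-$. Here $\rho_r\sim\Theta^{-p}$, and $a_j^2\le C\rho_r\ln N$ by (4.4). Since $f_r\le\Theta n$ and $p>1$, we obtain
$$\mathcal C(F^{[m_r]})=\sqrt{2/\pi}\,\lambda f_r+o(\lambda n).$$
This proves the upper bound in (5.1).

A Gaussian density is largest at its center. Lemma 4.3 with $m=m_i^-$ therefore gives
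$$\mathcal C(E_i)\le(1+O(N^{-c}))\sqrt{2/\pi}\,\lambda|E_i|(1+\phi_i)+O(N^{-c}\lambda n). \tag{5.3}$$

Let $\bar f_i=\min\{m_i,n_1\}$. By (4.2), $\rho_i\sim(n/m_i)^p$. With $t=m_i/n$, we also have $\phi_i\le C(t-1)^{-1/2}$ for $t\le2$, and $\phi_i\le Ct^{-p}$ for $t\geq2$. These bounds are integrable, so dominated convergence gives
$$\sum_{i<r}(\bar f_{i+1}-\bar f_i)\phi_i=n\big(1-\Psi(n/\ell)+o(1)\big).$$
The sequence $\phi_i$ is nonincreasing, $f_i\le\bar f_i$, and $(\bar f_1-f_1)\phi_1=O(n^{3/4})$. Summation by parts now yields
$$\sum_{i<r}|E_i|\phi_i\le n\big(1-\Psi(n/\ell)+o(1)\big). \tag{5.4}$$
Since $f_r-\sum_i|E_i|=f_1=n+O(\sqrt n)$, the lower bound in (5.1) follows.

*Step 3: proof of (5.2).* Assume $w\le\Theta^{-5}\sqrt n$. By (4.8) and (5.1), every $k'\le k$ satisfies
$$d_{k'}\le\mathcal N_{k'}(\Theta^{-4})=o(n_{k'}).$$
Hence $0\le\bar f_i-f_i\le\min\{m_i-n,o(m_i)\}$. The same summation by parts then gives equality in (5.4).

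It remains to reverse (5.3). An index $j\in E_i$ was discarded from some $T_{k'}$ with $m_i<n_{k'}\le m_{i+1}$. At that step $|z_j^{k'}|\le C\mu\theta_{m_i}$.

We pass from $z^{k'}_j$ to $(Gx_{L_{k'}})_j$ by (4.1). We then replace $L_{k'}$ by $\Lambda_{n_{k'}}$ using the entrywise bound on $G^\circ$, and $\Lambda_{n_{k'}}$ by $\Lambda_{m_i^-}$ using (4.4). In the notation of Lemma 4.3, this gives
$$|a_j|\le\frac{|(Gx_{\Lambda_{m_i^-}})_j|}{\eta_{\Lambda_{m_i^-}}}\le\frac{Cw}{\sqrt n}+N^{o(1)}(\chi+N^{-\varepsilon})+\frac{C\sqrt{\ln N}}{\Theta}.$$
Thus $a_j^2=o(1/\Theta)$.

Fix $\zeta>0$. If $m_i\ge(1+\zeta)n$, then $\tau$ is bounded below. So (5.3) holds in reverse, with the factor $1-o(1/\Theta)$ in place of $1+O(N^{-c})$. This accuracy suffices, because $\sum_i|E_i|(1+\phi_i)\le C\Theta n$. The remaining values of $i$ contribute $O(\sqrt\zeta\,\lambda n)$ in total to the right side of (5.3). Letting $\zeta\to0$ proves (5.2). ∎

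### 5.2. Recovery of random signals

**Theorem 5.2.** *Consider either algorithm in the model of Section 2, with $\nu<\alpha/2$. The following hold w.h.p.*

*(a) If $\nu<0$, then $K=1$. If $0\le\nu<\omega$, then $K=O(\ln^2N)$.*

*(b) If $\beta<2$ and $0<\omega<\nu$, then*
$$K=(1+o(1))\,C_\beta\frac{\sqrt\ell}{w},\qquad C_\beta=\sqrt{\frac{\pi}{2p}}\int_0^1\frac{dq}{\sqrt q\;\Psi(q)} .$$

*(c) If $\beta<2$ and $0<\omega=\nu$, then $K\le N^{o(1)}$.*

**Proof.** Part (a) follows from Lemma 3.4, and from Lemma 3.5 with $m=\bar m$.

Let $\beta<2$ and $0<\omega\le\nu$, so that $\Psi\ge\Psi(0)>0$. For a regular $k$ with $n_k\ge N^{4\varepsilon}$, either $d_k>n_k/2$ or the lower bound in (4.8) applies. In both cases, using (5.1) in the second,
$$d_k\ge c\min\{w\sqrt{n_k},\ \Theta^{-3}n_k\}. \tag{5.5}$$

This phase ends in one of two ways.

- A regular index with $n_k<N^{4\varepsilon}$ is reached. Then $L_k\subset[2N^{4\varepsilon}]$.
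- A step has $n_{k+1}<N^{-\varepsilon}n_k$. By Proposition 5.1 this requires $n_k\le\Theta^{10}w^2$. Lemma 4.4 then gives $L_{k+1}\subset[2N^{-\varepsilon}n_k]$, and $2N^{-\varepsilon}n_k\ll w^2$.

In either case, Lemma 3.5 completes the recovery in $O(\ln^2N)$ further steps. Summing (5.5) shows that the number of steps taken with $n_k\le m$ is
$$O(\sqrt m/w)+N^{o(1)}. \tag{5.6}$$
This proves (c).

For (b), note that $\sqrt\ell/w\gg1$, and fix $\zeta>0$. For $\zeta\ell\le n_k\le(1-\zeta)\ell$ we have $d_k=o(n_k)$. Both arguments of $\mathcal N_k$ in (4.8) are then $\sim w\sqrt{p/n_k}$. By (5.2),
$$d_k\sim\sqrt{2p/\pi}\;w\sqrt{n_k}\;\Psi(n_k/\ell).$$
The number of these steps is therefore asymptotic to
$$\frac{\sqrt\ell}{w}\sqrt{\frac\pi{2p}}\int_\zeta^{1-\zeta}\frac{dq}{\sqrt q\,\Psi(q)}.$$
By (5.5) and (5.6), the other steps number $O(\sqrt{\zeta\ell}/w)+N^{o(1)}$. Let $\zeta\to0$. ∎

**Remark 5.3.** Part (b) cannot be proved by excluding wrong fixed points. Take $L=[n]$ with $w^2\ll n\le\ell$. Given $A_S$, the entries $(Gx_L)_i$, $i\notin S$, are independent Gaussians up to a common normalization, with variance $\sim\eta_L^2$. So w.h.p. at least $N/4$ of them exceed $\eta_L$ in modulus.

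Let $F$ consist of any $n$ of these indices. By (3.2), (4.1) and $\eta_L\gg\mu\theta_n$, the support $(S\setminus L)\cup F$ is a fixed point. Thus there are at least $\binom{\lfloor N/4\rfloor}{n}$ fixed points with $n$ wrong indices, and the iteration avoids all of them.

## 6. The failure of recovery

**Theorem 6.1.** *Consider either algorithm in the model of Section 2, with $0<\nu<\alpha/2$. The following hold w.h.p.*

*(a) If $\beta>2$ and $\omega<\nu$, the iteration stops at a fixed point that misses at least $(q_\beta-o(1))\ell$ indices of $S$. If also $\omega>0$, it misses $(q_\beta+o(1))\ell$ indices.*

*(b) If $\omega<0$, then for every $\beta>0$ the iteration stops at a fixed point different from $S$.*

**Proof.** (a) Fix $0<\zeta<q_\beta$. As long as $n_k\ge(q_\beta-\zeta)\ell$, Proposition 5.1 gives $d_k=o(n_k)$, so the next index is regular. Suppose that $n_k$ falls below this level. At the first such $k$ we have $n_k\sim(q_\beta-\zeta)\ell$. Since $\Psi(q_\beta-\zeta)<0$, formula (5.2) makes $\mathcal N_k(\Theta^{-3})$ negative, which is impossible.

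Hence all indices are regular, and the nested sets $L_k$ and $F_k$ stabilize above that level. If $\omega>0$, then (4.8) and (5.2) give $d_k>0$ whenever $n_k\ge(q_\beta+\zeta)\ell$. Let $\zeta\to0$.

(b) Put $m=\lceil N^{5\varepsilon}\rceil$, so that $m^3(\chi+w)\ll1$. While $n_k\ge N^{4\varepsilon}$, we have $d_k=o(n_k)$, and regularity persists. If $n_k>m$ for all $k$, the supports stabilize and we are done. Otherwise let $k$ be the first index with $n=n_k\le m$. Then $n\sim m$. We show that $T_k$ is a fixed point.

First, $L_k=[n]$. If not, there are $j<j'$ with $j\notin L_k$ and $j'\in L_k$. Both are $\sim m$, since $L_k$ is ordered. At the step $k'$ when $j$ was recovered, regularity and $d_{k'}=o(n_{k'})$ give $n_{k'}\sim m$. By (4.7), $|x_{j'}|-|x_j|\prec\delta\theta_m$. This contradicts Lemma 3.1(c).

Next, consider the restricted run that avoids $U_{2m}$. Let $\widetilde F$ be its first false set with at most $4m$ elements, or $\emptyset$ if there is none. When the true run first has at most $4m$ lost indices, it has $\sim4m$ of them, and so it still avoids $U_{2m}$. Hence $F_k\subset\widetilde F$.

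The set $\widetilde F$ is unchanged by the rotation belonging to $2m$. Let $i\in\widetilde F$ and $m/2\le n'\le m$. The density estimate in the proof of Lemma 4.3, applied to one coordinate, shows that $(GOx_{[n']})_i/\eta_{[n']}$ has a bounded density. A union bound gives, with probability $1-O(1/m)$,
$$|(Gx_{[n']})_i|\ge m^{-3}\eta_{[n']}\qquad(i\in\widetilde F,\ m/2\le n'\le m).$$

By (4.1), every $i\in F_k$ then has $|z_i^k|\ge\frac12m^{-3}\eta_{L_k}$. By (3.2), every index outside $T_k$ has $|z_j^k|\le Cw\eta_{L_k}$, which is smaller. The correct indices of $T_k$ are kept by Lemma 4.4. Thus $T_{k+1}=T_k\ne S$. ∎

**Corollary 6.2.** *Apply NST+HT+FB in the model of Section 2, with standard Gaussian nonzero entries and $\sigma<2\alpha/3$. W.h.p., it recovers $x$ if $\alpha>\min\{3\sigma,2/3\}$, and it never recovers $x$ if $\alpha<\min\{3\sigma,2/3\}$. If $2/3<\alpha<(4+3\sigma)/7$, then w.h.p.*
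$$K=(1+o(1))\,C_1\Big(\frac{2(2+\alpha-3\sigma)\ln N}{\pi}\Big)^{1/4}\frac{Ns^{3/4}}{M^{7/4}} .$$

**Proof.** Substitute $\beta=1$, $\kappa=\sqrt{2/\pi}$, $\nu=(3\sigma-\alpha)/2$ and $w=M^{3/2}/N$ in Theorems 5.2 and 6.1. ∎

**Remark 6.3.** For $0<\nu<\alpha/2$, the two theorems locate the critical step of HTP up to a factor $N^{o(1)}$. It is $M^{-1/2}$ when $\beta<2$, and $\sqrt{\ell/M}$ when $\beta>2$. Its exponent therefore jumps at $\beta=2$.

## 7. Conclusions

For noiseless Gaussian measurements of random signals satisfying (2.1), we have found the exponent of the recovery threshold of NST+HT+FB and of small-step HTP for every $\beta\ne2$. In the slowly converging range we have also found the asymptotic number of iterations. The profile $\Psi$ sets the speed of the iteration, and its zero, when there is one, marks where the iteration stops.

The analysis does not settle the critical cases $\beta=2$ and $\omega=0$ in general. It also does not cover $\nu\ge\alpha/2$, where our bounds no longer prevent discarded indices from returning to the support.
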